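# Limits of Domain-Size Aware Markov Logic Networks: Convergence, Optimal Rate and Weight Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-size Aware Markov Logic Networks (DA-MLNs) rescale formula weights so that a model can be carried from a small domain to a large one. Mittal et al. showed, for a few single clauses, that the query marginal then has a limit which is not extreme and which depends on the weight. We study arbitrary DA-MLNs. First, we prove that the probability of every first-order query converges with error $O(1/\log n)$, and that this rate is optimal. The weights are unrestricted for formulas which contain a unary or propositional atom, and for formulas whose atoms all have the same variables, so their phase transitions are included. The remaining weights must obey an explicit bound. Second, we determine when the weights matter in the limit. We give an exact syntactic criterion for clauses in which no predicate has both signs, and we show that the question is undecidable for a single general formula. The convergence result also holds given evidence.

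## 1 Introduction

A relational model is often trained on a small domain and applied to a large one. In standard Markov logic this can drive a marginal to a value which no longer depends on the weights [16]. Mittal et al. [14] proposed DA-MLNs as a remedy. They proved that the limiting marginal is a non-constant function of the weight for four families of single clauses, and for one clause with evidence. More complex networks were left open.

One of their clauses, $w: Q(x)\vee R(y)$ with both domains of size $n$, already shows the difficulty. Let $\alpha,\beta$ be the fractions of true $Q$ and $R$ atoms, and let $h$ be the binary entropy. The distribution concentrates near the maximizers of
$$h(\alpha)+h(\beta)-w(1-\alpha)(1-\beta).$$
For large $w$ these lie off the diagonal, so there are at least two. Here symmetry relates them. In a general network, tied maximizers need not be symmetric, and they may be degenerate. Their shares of the probability then depend on bounded terms in a log-partition function of order $n^2$ or more.

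We make two contributions. The first is a convergence theorem with a sharp rate. Call a formula *coupled* if each of its atoms has at least two variables over growing domains and some atom omits such a variable. Transitivity is an example. Suppose that the coupled formulas, if there are any, have weights below an explicit threshold. Then, for **every** choice of the other weights and every first-order query $q$,
$$P_n(q)=P_\infty(q)+O(1/\log n)$$
(Proposition 5). The arity, the number of variables and the number of formulas are arbitrary. The three benchmark theories of [14] have no coupled formula, so they converge at all weights. A network with two unary predicates attains the rate (Proposition 6).

The second contribution concerns dependence on the weights, and it needs no bound on them. For clauses in which no predicate has both signs, a marginal depends on the weights in the limit exactly when the atom fills a position with the fewest growing variables in some clause (Proposition 7). For general formulas, no algorithm can decide this dependence (Proposition 8).

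Sections 2 and 3 give related work and background. Section 4 treats convergence, Section 5 the dependence on the weights, and Section 6 evidence.

## 2 Related Work

Weitkämper [19] gave two DA-MLNs in which a marginal tends to $1/2$ whatever the weight, and noted the lack of a systematic study. His general convergence result is for directed models. We use his representation of a marginal as an expected sigmoid, and Proposition 7 covers both of his examples.

Koponen [12] analyzed unscaled networks over one unary predicate. Tousinejad and Koponen [17] treated Boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$, and proved a zero-one law when the weights are divided by $n$. This is the closest convergence theorem we know. It concerns that one family and sentences without constants. Jaeger and Schulte [11] identified a restricted fragment whose marginals do not depend on the domain size at all.

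Mixtures of product measures are the classical limits of mean-field models, for instance with one order parameter [8] or with non-degenerate maximizers [5]. Coupled formulas include the exponential random graph models of [6]. A DA-MLN combines both kinds of interaction, at different scales.

Several of our techniques come from elsewhere. Proposition 1 is a variant of Barvinok's zero-freeness argument [4]. Proposition 2 adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [7]. Proposition 4 uses Ax's theorem as it has been used for the modes of Gaussian mixtures [1, 15], an idea which [15] attributes to Wang. Comparing degenerate optima through powers of $n$ and $\log n$ is standard in singular learning theory [18]. Quantifiers are removed by Fagin's extension argument [9].

## 3 Background

We work with typed, function-free, quantifier-free formulas $F_1,\dots,F_m$ with real weights $w_i$. The domain of a type is either a fixed finite set of *constants* or a union of *blocks*. There are finitely many blocks, and block $b$ consists of the $n$ *objects* $(b,1),\dots,(b,n)$. Growing domains therefore keep fixed rational proportions. Formulas may mention constants, and queries may also mention objects. A variable is *growing* if it ranges over objects.

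**Definition 1. (DA-MLN [14])** For an atom occurrence $A$ in $F_i$, let $c_A$ be the product of the domain sizes of the variables of $F_i$ which are absent from $A$. Put $s_i=\max_A c_A$. If $N_i$ counts the true groundings of $F_i$, the DA-MLN distribution is
$$P_n\propto e^{H},\qquad H=\sum_i \frac{w_i}{s_i}N_i .$$

Let $k_i$ be the number of growing variables of $F_i$. Let $a_i$ be the least number of distinct growing variables in one of its atoms. For large $n$, $s_i$ is a constant times $n^{k_i-a_i}$. Let $\ell_i$ be the number of atom occurrences in $F_i$, and put
$$k=\max_i k_i,\qquad \ell=\max_i\ell_i,\qquad W=\sum_i\ell_i|w_i|.$$
Implied constants may depend on the network, its weights and the query.

Each grounding of $F_i$ contributes a *term* to $H$, whose *size* is $|w_i|/s_i$. An occurrence $A$ is sent to a given ground atom by at most $c_A\le s_i$ groundings. So the terms containing a given ground atom have total size at most $W$. With $\sigma(t)=1/(1+e^{-t})$ and $\eta=\sigma(-W)$, it follows that
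$$\eta\le P_n(\text{an atom is true}\mid\text{all other atoms})\le1-\eta. \tag{1}$$

We use the following published results.

* **Ax's theorem [3].** If $v_1,\dots,v_r\in\tau\mathbb C[[\tau]]$, with $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
* **Curve selection [13].** If $p^*$ is in the closure of a semianalytic set, there is a real analytic curve $p(\tau)$ with $p(0)=p^*$ which lies in the set for small $\tau>0$.
* **Łojasiewicz's inequality [13].** If $f\ge0$ is real analytic with an isolated zero at $p^*$, then $f(p)\ge c|p-p^*|^L$ near $p^*$, for some $c,L>0$.
* **Laplace expansion [2, Chapter 7].** For such an $f$ on $\mathbb R^d$, and a smooth $\chi$ supported close enough to $p^*$, the integral $\int\chi e^{-nf}$ has an asymptotic expansion in the functions $n^{-\lambda}(\log n)^r$. Here $0\le r<d$ is an integer, and $\lambda$ runs through finitely many increasing arithmetic progressions of positive rationals.
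* **Hatami–Norine [10, Theorem 2.12].** Let $t(J;G)$ be the probability that a random map from the graph $J$ to the graph $G$ is a homomorphism. It is undecidable whether a given integer combination of such densities is nonnegative on all finite graphs $G$.

## 4 Characterizing the Limit

### 4.1 Intuition

We condition on the atoms which mention at most one object and sum out the rest. The conditioning perturbs each remaining atom only by $O(1/n)$. Hence only two cumulants of the perturbation survive, and they are polynomial in the frequencies of the one-object configurations. This leaves a finite-dimensional Laplace integral with an analytic exponent, which can be handled however degenerate its maximizers are. There is no evidence until Section 6.

### 4.2 Definitions

**Definition 2. (Kinds of formulas)** $F_i$ is *anchored* if $a_i\le1$, *flat* if $a_i=k_i\ge2$, and *coupled* if $2\le a_i<k_i$.

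**Definition 3. (Cells)** The *support* of a ground atom is the set of objects among its arguments. The *cell* of a set $S$ is the vector of truth values of the atoms with support $S$. It is *high* if $|S|\ge2$. Let $M$ be the largest number of ground atoms which share both a predicate and a support.

**Definition 4. (Tame network)** A DA-MLN is *tame* if
$$4\ell M\sum_{F_i\text{ coupled}}\ell_i|w_i|<1 .$$

**Example:** $Smokes(x)\wedge Friends(x,y)\Rightarrow Smokes(y)$ is anchored, and $Friends(x,y)\Rightarrow Friends(y,x)$ is flat. Any weights on these two give a tame network. If we add transitivity of $Friends$ with weight $w$, the only requirement is $|w|<1/72$. Every network with at most two variables per formula is tame at all weights. So are the FS, IMDB and WebKB theories of [14].

### 4.3 Summing Out the High Cells

Let $X_1,\dots,X_N$ be independent random variables, each with finitely many values, all of positive probability. Let $G=\sum_t g_t$, where each complex function $g_t$ depends on a designated set of at most $\ell$ coordinates. The *load* of a coordinate is the sum of $\sup|g_t|$ over the $t$ whose set contains it. Write $\langle f\rangle=\mathbb E[fe^G]/\mathbb E[e^G]$.

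**Proposition 1.** *If all loads are at most $1/(4\ell)$, then $\mathbb E e^G\neq0$. Moreover, $|\langle 1_{\mathcal E}\rangle|\le2^r$ for every event $\mathcal E$ which prescribes the values of $r$ coordinates.*

**Proof:** Fixing the values of some coordinates preserves the hypothesis. We show by induction on $N$ that $\mathbb Ee^G\ne0$, and that for each coordinate $v$ and values $a,b$,
$$\mathbb E[e^G\mid X_v=a]=e^{\zeta}\,\mathbb E[e^G\mid X_v=b]\quad\text{for some }|\zeta|\le1/\ell. \tag{2}$$
The case $N=0$ is trivial. Assume the claim for at most $N$ coordinates.

In such a system, condition on at most $\ell$ coordinates and change their values one at a time. By (2), the conditional expectations of $e^G$ all lie within angle $1$ of any one of them. Projecting onto that direction and using $\cos1>1/2$, we get
$$|\langle f\rangle|\le2\sup|f|\quad\text{whenever $f$ depends on at most $\ell$ coordinates.} \tag{3}$$

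Now take $N+1$ coordinates. Let $G_a$ and $G_b$ result from fixing $X_v$. For $0\le\tau\le1$, the function $\tau G_a+(1-\tau)G_b$ satisfies the hypothesis on $N$ coordinates. The logarithmic derivative of $\mathbb Ee^{\tau G_a+(1-\tau)G_b}$ is $\langle G_a-G_b\rangle$, taken in that system. Applying (3) to each summand bounds its modulus by $4\cdot1/(4\ell)$. Integration gives (2). Then $\mathbb Ee^G$ is an average of nonzero numbers within angle $1$ of each other, so it is nonzero.

Finally, by the chain rule, $\langle1_{\mathcal E}\rangle$ is a product of $r$ one-coordinate averages, each taken in a system with some coordinates fixed. Each has modulus at most $2$ by (3). ∎

For the rest of Section 4 the network is tame. Call a term *low* if one of its atoms has support of size at most one. Every term of an anchored formula is low. Write
$$H=H^{\rm low}+H^{\rm flat}+H^{\rm cpl},$$
where the last two parts collect the remaining terms of the flat and the coupled formulas.

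Each term of $H^{\rm flat}$ involves a single cell, and its coefficient is independent of $n$. So the law $\nu^0\propto\exp(H^{\rm flat})$ on the high cells is a product whose factors are independent of $n$. We apply Proposition 1 to this product. By tameness, the loads of $H^{\rm cpl}$ are at most $M\sum_{\rm coupled}\ell_i|w_i|<1/(4\ell)$. Define the law
$$\nu_n\propto\exp(H^{\rm flat}+H^{\rm cpl})$$
on the high cells. Both $\nu^0$ and $\nu_n$ are invariant under *renamings*, meaning permutations of the objects which preserve blocks.

**Proposition 2.** *Let $\mathcal E$ be an event determined by finitely many given high cells. There are numbers $e_0,e_1,\dots$ such that, for every $J$,*
$$\nu_n(\mathcal E)=\sum_{j=0}^Je_jn^{-j}+O(n^{-J-1}).$$

**Proof:** Choose $\varrho>1$ such that $\varrho H^{\rm cpl}$ still has loads below $1/(4\ell)$. By Proposition 1, the function
$$z\mapsto \mathbb E_{\nu^0}\big[1_{\mathcal E}e^{zH^{\rm cpl}}\big]\big/\mathbb E_{\nu^0}\big[e^{zH^{\rm cpl}}\big]$$
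is analytic on $|z|\le\varrho$ and bounded there by a constant $K$, for all $n\ge n_0$. Its Taylor coefficients satisfy $|c_r(n)|\le K\varrho^{-r}$, and they sum to $\nu_n(\mathcal E)$.

The number $r!\,c_r(n)$ is the joint cumulant under $\nu^0$ of $1_{\mathcal E}$ and $r$ copies of $H^{\rm cpl}$. Expand it over $r$-tuples of terms. Group together tuples which differ by a renaming that fixes the objects of $\mathcal E$. Within a class:

* the cumulant of the indicators is a constant independent of $n$;
* the product of the coefficients is a constant times $n^{-e}$, with $0\le e\le kr$;
* the number of tuples is a product of falling factorials, which is a polynomial in $n$ and vanishes when there are too few objects.

So $n^{kr}c_r(n)$ is a polynomial in $n$ for all $n\ge n_0$, with $n_0$ independent of $r$. Since $c_r(n)$ is bounded, $c_r(n)=u_r(1/n)$ for a polynomial $u_r$ of degree at most $D=kr+1$.

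Put $N=\max(n_0,4D^2)$, and let $\|\cdot\|$ be the supremum norm on $[0,1/N]$. Markov's inequality for polynomials gives $\|u_r'\|\le2D^2N\|u_r\|$. Every point of this interval is within $N^{-2}$ of some $1/n$ with $n\ge N$. Hence $\|u_r\|\le K\varrho^{-r}+\frac12\|u_r\|$. Repeated use of Markov's inequality now gives
$$\|u_r^{(j)}\|\le2K(2D^2N)^j\varrho^{-r}.$$

Let $T_r$ be the Taylor polynomial of $u_r$ at $0$ of degree $J$. For some $C$ independent of $r$, its coefficients are at most $(r+2)^C\varrho^{-r}$ in modulus, and for $n\ge N$,
$$|u_r(1/n)-T_r(1/n)|\le(r+2)^C\varrho^{-r}n^{-J-1}.$$
After increasing $C$, the same holds for $n_0\le n<N$: bound the two terms separately and use $1\le(N/n)^{J+1}$. Summing over $r$ finishes the proof. ∎

In particular, $\nu(\mathcal E)=\lim\nu_n(\mathcal E)$ defines a law $\nu$ on the high cells of the infinite domain. Without coupled formulas it is the product law $\nu^0$.

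Let $\xi$ assign values to all cells which are not high. Let $y$ be its value on the cell of the empty set. Let $p_{b,t}$ be the fraction of objects in block $b$ whose one-object cell has value $t$. The vector $p$ lies in a product of simplices $\Sigma$.

**Proposition 3.** *There are polynomials $\varphi$ and $\psi_y$ such that, uniformly in $\xi$,*
$$\log\mathbb E_{\nu_n}e^{H^{\rm low}}=n\varphi(p)+\psi_y(p)+O(1/n). \tag{4}$$
*For $\mathcal E$ as in Proposition 2, we also have $P_n(\mathcal E\mid\xi)=\nu(\mathcal E)+O(1/n)$, uniformly in $\xi$.*

**Proof:** There are $O(n)$ atoms with support of size at most one, and $O(1)$ with empty support. So the low terms have total size $O(n)$, and changing $y$ changes $H^{\rm low}$ by $O(1)$.

In a low grounding of $F_i$, some occurrence with at least $a_i$ growing variables uses at most one object. The whole grounding therefore uses at most $k_i-a_i+1$ objects. If it meets a given high cell, two of these are prescribed, which leaves $O(n^{k_i-a_i-1})$ groundings. Dividing by $s_i$, we find that $H^{\rm low}$ has load $O(1/n)$ on each high cell.

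Proposition 1 thus applies to $H^{\rm cpl}+zH^{\rm low}$ on a disc $|z|\le cn$, with $c>0$ independent of $\xi$. On this disc $\langle1_{\mathcal E}\rangle$ is analytic and bounded. It equals $\nu_n(\mathcal E)$ at $z=0$ and $P_n(\mathcal E\mid\xi)$ at $z=1$. Cauchy's estimates and Proposition 2 give the second claim.

On the same disc, $L(z)=\log\mathbb E_{\nu_n}e^{zH^{\rm low}}=\sum_{r\ge1}L_rz^r$ is analytic, and $\operatorname{Re}L\le Cn^2$. Carathéodory's inequality gives $|L_r|\le2Cn^2(cn)^{-r}$. Therefore
$$L(1)=L_1+L_2+O(1/n),\qquad L_1=O(n),\qquad L_2=O(1).$$

Here $L_1$ is the mean of $H^{\rm low}$ under $\nu_n$, and $L_2$ is half its variance. Expand them over terms and pairs of terms. Group these according to the formulas and constants involved, the equalities among their objects, and the blocks and one-object cell values of those objects. There are boundedly many classes. The cardinality of a class is a polynomial in the counts $np_{b,t}$. Its summand is a monomial in $1/n$ times a $\nu_n$-probability or covariance of fixed events. Proposition 2, with $J$ large, now gives polynomials $\varphi_{e,y}$ such that, uniformly,
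$$L(1)=\sum_{e=0}^{2k}n^e\varphi_{e,y}(p)+O(1/n).$$

Each rational $p\in\Sigma$ occurs for infinitely many $n$. Since $L(1)=O(n)$, the polynomials with $e\ge2$ vanish on $\Sigma$. Since changing $y$ changes $L(1)$ by $O(1)$, the restriction of $\varphi_{1,y}$ to $\Sigma$ does not depend on $y$. This proves (4). ∎

### 4.4 Convergence and Its Rate

Define the free energy
$$\Phi(p)=\varphi(p)-\sum_{b,t}p_{b,t}\log p_{b,t}.$$
We take coordinates on $\Sigma$ by omitting one value $t_b$ for each block.

**Proposition 4.** *$\Phi$ has finitely many maximizers, all in the relative interior of $\Sigma$.*

**Proof:** The entropy has infinite inward slope at the boundary, while $\varphi$ is Lipschitz. So the maximizers form a compact subset of the interior. If this set is infinite, curve selection at an accumulation point gives a non-constant analytic curve $p(\tau)$ of critical points. Along it,
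$$u_{b,t}:=\log\frac{p_{b,t}}{p_{b,t_b}}=\frac{\partial\varphi}{\partial p_{b,t}}(p)\qquad(t\ne t_b).$$
The field $\mathcal K$ generated over $\mathbb C$ by the series $e^{u_{b,t}}$ contains every $p_{b,t}$. Hence it contains every $u_{b,t}$.

Among the series $u_{b,t}-u_{b,t}(0)$, choose a basis $v_1,\dots,v_r$ of their rational span. We have $r\ge1$ because the curve is non-constant. Each $e^{u_{b,t}}$ is algebraic over $\mathbb C(e^{v_1},\dots,e^{v_r})$, so $\mathcal K$ has transcendence degree at most $r$. But $\mathcal K$ contains all $v_j$ and $e^{v_j}$, which contradicts Ax's theorem. ∎

Let $\mu_{y,p}$ be the following law on infinite worlds. The cell of the empty set equals $y$. The one-object cells are independent, with law $p_{b,\cdot}$ in block $b$. The high cells are independent of these and have law $\nu$.

**Proposition 5. (Main result)** *Consider a tame DA-MLN and a first-order sentence $q$, which may name constants and objects. There are $c>0$ and a rational function $\Gamma_q$, finite at infinity, such that*
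$$P_n(q)=\Gamma_q(\log n)+O(n^{-c}).$$
*Hence $P_\infty(q)=\lim P_n(q)$ exists, and*
$$|P_n(q)-P_\infty(q)|=O(1/\log n).$$
*On ground formulas, $P_\infty$ is a finite mixture of laws $\mu_{y,p}$ in which $p$ maximizes $\Phi$. If $q$ is a ground formula on $r$ atoms which is neither valid nor unsatisfiable, then $\eta^r\le P_\infty(q)\le1-\eta^r$.*

**Proof:** Suppose first that $q$ is ground. Put $d=\dim\Sigma$ and $f=\max\Phi-\Phi$. Denote the zeros of $f$ by $p^j$. Choose smooth cutoffs $0\le\chi_j\le1$ with small disjoint supports and with $\chi_j=1$ near $p^j$. Set
$$I_j(n)=\int\chi_j(p)\,e^{-nf(p)}\,dp.$$
If $d=0$, we read the single integral as $1$. Since $f(p)=O(|p-p^j|^2)$ near $p^j$, we have $I_j=\Omega(n^{-d/2})$. The constant $c>0$ may decrease from line to line.

*Reduction to a lattice sum.* The probability of $(y,p)$ is proportional to a product of multinomial coefficients times the exponential of (4). Divide by the common factor $(2\pi n)^{-d/2}e^{n\max\Phi}$. The resulting weight is $O(n^{d/2}e^{-nf(p)})$ everywhere. On compact subsets of the interior, Stirling's formula shows that it equals
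$$g_y(p)\,e^{-nf(p)}\,(1+O(1/n)),\qquad g_y(p)=e^{\psi_y(p)}\prod_{b,t}p_{b,t}^{-1/2}.$$
Given $(y,p)$, the one-object cells named in $q$ are sampled without replacement. Together with Proposition 3, this gives $P_n(q\mid y,p)=\mu_{y,p}(q)+O(1/n)$. Note that $\mu_{y,p}(q)$ is a polynomial in $p$.

*From the sum to integrals.* Let $U_n=\{p: nf(p)\le(d+1)\log n\}$. The lattice points outside $U_n$ have total weight $O(n^{d/2-1})$. This is $O(1/n)$ times $n^dI_j$, for each $j$. By Łojasiewicz's inequality, every point of $U_n$ is within $O(n^{-c})$ of some $p^j$. There we may replace $g_y(p)$ and $\mu_{y,p}(q)$ by their values at $p^j$, with error $O(n^{-c})$.

Near $p^j$ the function $f$ is nonnegative with bounded second derivatives, so $|\nabla f|^2=O(f)$. Hence $nf$ varies by $O(\sqrt{\log n/n})$ on any cube of side $1/n$ which meets $U_n$. Take the cubes centered at the lattice points of $U_n$ near $p^j$. For large $n$ they lie in $\{\chi_j=1\}$, and every point of the support of $\chi_j$ outside them has $nf\ge(d+1)\log n-1$. So the sum of $e^{-nf}$ over these lattice points is $n^dI_j(1+O(n^{-c}))$. We obtain
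$$P_n(q)=\frac{\sum_{y,j}g_y(p^j)\,I_j(n)\,\mu_{y,p^j}(q)}{\sum_{y,j}g_y(p^j)\,I_j(n)}+O(n^{-c}). \tag{5}$$

*The limit.* The lower bound on $I_j$ shows that its Laplace expansion is not identically zero. Thus
$$I_j(n)=n^{-\lambda_j}\big(S_j(\log n)+O(n^{-c})\big),$$
where $S_j$ is a polynomial with positive leading coefficient. In (5), keep only the $j$ with least $\lambda_j$ and replace $I_j$ by $S_j(\log n)$. This costs $O(n^{-c})$ and leaves a rational function of $\log n$. The leading coefficients in its denominator are positive and cannot cancel. So the mixture weights converge, and they do not depend on $q$. The bounds $\eta^r$ and $1-\eta^r$ follow from (1).

*Quantifiers.* Now let $q$ have quantifier rank $r$, and let $V_0$ be the set of objects it names. Consider a set $V$ of at most $|V_0|+r$ objects and a block $b$. A *pattern* prescribes the atoms whose support contains a new object $u$ of block $b$ and lies within $V\cup\{u\}$. Call a world *rich* if, for all $V$ and $b$, every pattern is realized by some $u\notin V$.

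Different choices of $u$ concern disjoint sets of at most $C$ atoms. By (1), a given pattern is missed with probability at most $(1-\eta^C)^{n-|V|}$. A union bound shows that the world is rich with probability $1-e^{-\Omega(n)}$.

Take two rich worlds, of any sizes, which agree on the atoms supported within $V_0$. The identity on $V_0$ and the constants can be extended back and forth for $r$ steps as a block-preserving partial isomorphism. So the two worlds agree on $q$. On rich worlds, $q$ is therefore equivalent to a ground formula independent of $n$, and the first part applies. ∎

For illustration, take $w:Q(x)\vee R(y)$ where $x$ has a single value. Let $\beta$ be the fraction of true $R$ atoms. Then $\varphi=0$, the maximizer is $\beta=1/2$, and $\psi$ equals $w$ or $w\beta$ according to the value of $Q(1)$. Equation (5) gives the limit $\sigma(w/2)$ found in [14].

Proposition 5 says that the error is either polynomially small or asymptotic to a multiple of a negative integer power of $\log n$. We next show that the slowest of these rates occurs.

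**Proposition 6.** *There is a DA-MLN with two unary predicates $Q,R$ and only anchored formulas for which*
$$P_n(Q(1))-\tfrac13=\Theta(1/\log n).$$

**Proof:** Let $Q$ and $R$ live on two types of size $n$, with true fractions $\alpha$ and $\beta$. The formula
$$w:\ Q(x_1)\wedge\dots\wedge Q(x_i)\wedge R(y_1)\wedge\dots\wedge R(y_j)$$
has scaling factor $n^{i+j-1}$, so it contributes exactly $nw\alpha^i\beta^j$ to $H$. Hence every polynomial $\varphi(\alpha,\beta)$ can be realized, up to an irrelevant additive constant.

Let $p^1=(\frac13,\frac13)$ and $p^2=(\frac23,\frac23)$. With $(u,v)=(\alpha,\beta)-p^1$, put
$$G_1=u^2v^2+u^6+v^6,\qquad G_2=(\alpha-\tfrac23)^4+(\beta-\tfrac23)^4,\qquad G=G_1G_2.$$
On the unit square, $G$ is at least a positive constant times the sixth power of the distance to $\{p^1,p^2\}$. Let $\tilde h$ be a polynomial which matches $h$ and its first five derivatives at $1/3$ and at $2/3$. Then, for some $K>0$,
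$$|h(\alpha)-\tilde h(\alpha)|+|h(\beta)-\tilde h(\beta)|\le KG$$
on the whole square.

Choose $\varphi=-\tilde h(\alpha)-\tilde h(\beta)-2KG$. Then $KG\le-\Phi\le3KG$. So the maximizers are exactly $p^1$ and $p^2$, and $f=\Theta(G_j)$ near $p^j$.

Rescaling gives $I_2=\Theta(n^{-1/2})$. For $I_1$, fix $\kappa>0$. Integrating over a fixed neighborhood of $v=0$, we have, uniformly in $u$,
$$\int e^{-\kappa n(u^2v^2+v^6)}\,dv=\Theta\big(\min(n^{-1/6},\,n^{-1/2}/|u|)\big).$$
Multiply by $e^{-\kappa nu^6}$ and integrate over $u$. The range $n^{-1/3}\le|u|\le n^{-1/6}$ contributes $\Theta(n^{-1/2}\log n)$, and the rest contributes $O(n^{-1/2})$. Thus $I_1=\Theta(n^{-1/2}\log n)$.

In (5), the point $p^2$ therefore has weight $\Theta(1/\log n)$. The marginal of $Q(1)$ is $1/3$ at $p^1$ and $2/3$ at $p^2$, which gives the claim. ∎

For this network, the marginal comes and stays within $\varepsilon$ of its limit only from a domain size $e^{\Theta(1/\varepsilon)}$ onward.

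## 5 Dependence on the Weights

In this section the network need not be tame. As in [14], we may take the weights nonnegative by negating formulas. At zero weights every atom has probability $1/2$, which motivates the following definition.

**Definition 5. (Blind and exposed atoms)** A ground atom $q$ is *blind* if $P_n(q)\to1/2$ for all nonnegative weights. It is *exposed* in $F_i$ if it is a grounding of an occurrence with exactly $a_i$ distinct growing variables.

Let $\delta_i$ be the change in $N_i$ when $q$ is switched from false to true. Let $\mathbb E_0$ be the expectation under the uniform distribution. For large $n$, $\mathbb E_0\delta_i$ is a polynomial in $n$ of modulus at most $\ell_is_i$. Hence $\mathbb E_0\delta_i/s_i=b_i+O(1/n)$ for a rational number $b_i$.

**Proposition 7.** *Consider any DA-MLN and a ground atom $q$.*

*(a) If $q$ is exposed in no formula, then $P_n(q)=\frac12+O(1/n)$ at all weights.*

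*(b) We have $\big|P_n(q)-\frac12-\frac14\sum_ib_iw_i\big|\le\ell W^2+O(1/n)$. In particular, $q$ is not blind if some $b_i\ne0$.*

*(c) Suppose that each formula is a clause in which no predicate occurs with both signs. Then $q$ is blind if and only if it is exposed in no clause.*

**Proof:** Put $\Lambda=\sum_iw_i\delta_i/s_i$. Conditioning on all other atoms gives $P_n(q)=\mathbb E\,\sigma(\Lambda)$, and $|\Lambda|\le W$.

(a) Every occurrence $A$ of $F_i$ which can be grounded to $q$ has $c_A=O(s_i/n)$. So $\Lambda=O(1/n)$.

(b) By (1), all conditional probabilities of atoms are within $W/4$ of $1/2$. The joint law of at most $\ell$ atoms is thus within $\ell W/4$ of uniform in total variation. Each grounding contributes to $\delta_i$ a function of at most $\ell$ atoms with values in $[-1,1]$. It follows that $|\mathbb E\Lambda-\mathbb E_0\Lambda|\le\ell W^2/2$. Together with $|\sigma(t)-\frac12-\frac t4|\le t^2/2$, this gives the inequality. If $b_i\ne0$, take $w_i>0$ small and the other weights zero. Then $P_n(q)$ stays away from $1/2$.

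(c) One direction is (a). Suppose that $q$ is exposed in $F_i$ through an occurrence $A$, and say that its predicate is positive in this clause. Every grounding then contributes a nonnegative amount to $\delta_i$. There are $c_A=\Theta(s_i)$ groundings which send $A$ to $q$. In each of them, the literals on atoms other than $q$ are all false with uniform probability at least $2^{-\ell}$, and then the contribution is $1$. So $b_i>0$. For a negated predicate the same argument gives $b_i<0$. Now apply (b). ∎

The clauses in Propositions 5–8 of [14] are anchored and expose the query. The existence of their limits and their dependence on the weight are therefore special cases of our Propositions 5 and 7. Part (b) also reaches recursive rules: for transitivity and $q=R(1,2)$ it gives $b=-1/4$. However, no computable criterion covers all formulas.

**Proposition 8.** *Given a single formula over one growing type and three binary predicates $Q$, $Edge$ and $Coin$, it is undecidable whether $Q(1,2)$ is blind.*

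**Proof:** Let $f(G)$ be an integer combination of homomorphism densities, with coefficients not all zero. We construct a formula for which $Q(1,2)$ is blind exactly when $f\ge0$ on all graphs. The Hatami–Norine theorem then applies.

In a world on $n$ objects, let $G$ be the graph in which distinct $u,v$ are adjacent when $Edge(u,v)\wedge Edge(v,u)$ holds. Let $\alpha$ and $\gamma$ be the fractions of true $Q$ and $Coin$ atoms. Put $g(\alpha)=\alpha(2\alpha-1)^2$. Repeating summands as needed, write
$$-f(G)\,g(\alpha)=\sum_{j=1}^N\epsilon_j\,t(J_j;G)\,\alpha^{e_j},\qquad \epsilon_j=\pm1,\quad e_j\ge1.$$

Let $B_j$ be the conjunction of $Edge(x,x')\wedge Edge(x',x)$ over the edges $xx'$ of $J_j$, together with $e_j$ atoms $Q(z,z')$ on fresh variables. Its fraction of true groundings is $t(J_j;G)\alpha^{e_j}+O(1/n)$. Let $B_j'$ be $B_j$ if $\epsilon_j=1$ and $\neg B_j$ otherwise. With disjoint variables for the $B_j$ and further fresh variables $u_j,v_j$, put
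$$F=\bigvee_{j=1}^N\Big(B_j'\wedge Coin(u_j,v_j)\wedge\bigwedge_{i\ne j}\neg Coin(u_i,v_i)\Big).$$

The disjuncts exclude each other. As in von Neumann's trick for biased coins, each pattern of $Coin$ atoms has the same frequency $\theta(\gamma)=\gamma(1-\gamma)^{N-1}$. Every atom has two distinct variables. So, if $K$ counts the negative signs,
$$H=wn^2\,\theta(\gamma)\big(K-f(G)g(\alpha)\big)+O(n). \tag{6}$$
By symmetry, $P_n(Q(1,2))=\mathbb E\alpha+O(1/n)$.

Suppose that $f\ge0$ on all graphs and that $w\ge0$. Given $Edge$ and $Coin$, the law of $Q$ is the uniform law tilted by $\exp(-\kappa n^2g(\alpha)+O(n))$, where $\kappa\ge0$ is bounded. Under the uniform law, $|\alpha-\frac12|\le1/n$ has probability at least $3/4$, and on this event $n^2g\le4$. The normalizing constant is therefore at least $e^{-O(n)}$. By Hoeffding's inequality,
$$P_n(|\alpha-\tfrac12|>\varepsilon)\le e^{O(n)-2\varepsilon^2n^2}\to0.$$
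So $Q(1,2)$ is blind.

Suppose instead that $\omega=\sup_G(-f(G))>0$, and let $\theta^*=\max\theta$. Use blow-ups of nearly optimal graphs, a nearly optimal $\gamma$, and $\alpha=1$. Then (6) gives
$$\max H\ge wn^2\big(\theta^*(K+\omega)-o(1)\big).$$
Since $0\le g(\alpha)\le\alpha$, every world has $H\le wn^2\theta^*(K+\omega\alpha)+O(n)$. Finally, $\mathbb EH$ is the log-partition function minus the entropy of $P_n$, so $\mathbb EH\ge\max H-3n^2\log2$. These three bounds yield
$$\liminf_n P_n(Q(1,2))\ge1-\frac{3\log2}{w\theta^*\omega}.$$
This exceeds $1/2$ for large $w$, so $Q(1,2)$ is not blind. ∎

## 6 Handling Evidence

Call evidence *regular* if it is a partial truth assignment on the infinite domain which is invariant under renamings. At size $n$ we restrict it to the objects present. Since a type may consist of several blocks, this allows unary predicates to be observed in any fixed rational proportions, on all or part of the population. It also allows observed relations which follow the block structure.

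**Proposition 9.** *Consider a tame DA-MLN and regular evidence $e$. Proposition 5 holds for $P_n(\cdot\mid e)$, with cells formed from the unobserved atoms and with validity and satisfiability taken relative to $e$. If $e_0$ is a ground formula consistent with $e$, then $P_n(q\mid e,e_0)$ converges with error $O(1/\log n)$ for every first-order sentence $q$.*

**Proof:** Substitute the observed values into the terms, keeping the division of $H$ into three parts. No size or load increases, and (1) still holds for the unobserved atoms. Renamings preserve $e$, so the groupings of terms in Propositions 2 and 3 remain valid. The proofs of Propositions 2–4 and of the ground case of Proposition 5 use nothing else about the terms.

In the definition of a rich world, let patterns prescribe only unobserved atoms. Block-preserving partial bijections preserve the observed atoms automatically, so the back-and-forth argument is unchanged.

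For the last claim, write $P_n(q\mid e,e_0)=P_n(q\wedge e_0\mid e)/P_n(e_0\mid e)$. By (1), the denominator is bounded away from zero. ∎

In Proposition 10 of [14], the clause is $w:Q(x)\vee P(y)$, the variable $x$ has one value, and a fixed fraction $r$ of the observed $P$ atoms is true. This evidence is regular. Here $\psi$ equals $w$ or $rw$, and (5) returns their limit $\sigma((1-r)w)$.

## 7 Conclusion and Future Work

Tame DA-MLNs converge on all first-order queries, including at weights where maximizers tie or degenerate, and the worst-case error is exactly of order $1/\log n$. For clauses in which no predicate has both signs, the dependence of a marginal on the weights can be read from the syntax. For general formulas it is undecidable.

Our convergence theorem makes no claim about coupled formulas with large weights, domains which grow at different orders, or irregular relational evidence such as that in the experiments of [14]. Its constants are also not uniform in the weights. Error bounds which are uniform near a phase transition would be useful for choosing the size of a training domain.

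## References

[1] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[2] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps, Volume II*. Birkhäuser, 1988.

[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[4] A. Barvinok. On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179, 2024.

[5] G. Ben Arous and O. Zeitouni. Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.*, 35, 1999.

[6] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Annals of Statistics*, 41, 2013.

[7] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

[8] R. S. Ellis and C. M. Newman. The statistics of Curie–Weiss models. *Journal of Statistical Physics*, 19, 1978.

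[9] R. Fagin. Probabilities on finite models. *Journal of Symbolic Logic*, 41:50–58, 1976.

[10] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 24, 2011.

[11] M. Jaeger and O. Schulte. Inference, learning, and population size: Projectivity for SRL models. In *Proc. of IJCAI-18 Wkshp. on Statistical Relational AI*, 2018.

[12] V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192, 2025.

[13] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[14] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain-size aware Markov logic networks. In *Proc. of AISTATS-19*, pages 3216–3224, 2019.

[15] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[16] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting, and S. Natarajan. Population size extrapolation in relational probabilistic modelling. In *Proc. of SUM-14*, pages 292–305, 2014.

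[17] Y. Tousinejad and V. Koponen. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715, 2026.

[18] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[19] F. Q. Weitkämper. Scaling the weight parameters in Markov logic networks and relational logistic regression models. *Machine Learning*, 114:85, 2025.
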